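# Domain Recovery from Generalisation: Bayesian Optimisation over Structured Inputs with an Unknown Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a generalisation bound and a local condition on the generator can replace the domain recovery assumption in Bayesian optimisation with variational autoencoders. The black box is a Gaussian process on a latent space of fixed dimension, composed with an unknown encoder. The encoder is independent of the process and lies in a known class of size $2^C$. It need not be smooth. We assume that the optimum can be reached in $L$ generator steps, each succeeding with probability $p$ from anywhere within latent distance $s$ of the previous stage. Blind sampling can then need on the order of $p^{-L}$ draws.

Our algorithm retrains a predictor by exact loss minimisation and generates from the inputs whose labels it mispredicts. For every Matérn kernel, at fixed confidence and Gaussian noise level, it reaches a global maximiser in $\tilde O(C)\,\mathrm{poly}(L,1/s,1/p)$ evaluations. The same holds for the squared exponential kernel without noise. In latent dimension at least two, no polynomial bound holds for that kernel with noise, or for worst-case latent objectives.

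## 1 Introduction

Variational autoencoders (VAEs) allow Bayesian optimisation (BO) to search over molecules, expressions and other structured objects [2, 3]. Grosnit et al. [1] shape the latent space with deep metric learning and obtain molecules that score far above their training data. They also prove vanishing regret. That proof needs a *domain recovery* assumption: after enough retraining, some latent point decodes to the global maximiser with probability tending to one. They leave open whether a PAC-Bayes generalisation bound can take its place.

The difficulty is that generalisation concerns typical samples, whereas the maximiser may be exponentially unlikely under the generator. Later analyses accordingly retain an error term for whatever the decoder fails to cover [4, 6]. Favouring high labels does not obviously remove this term, because the way to the maximiser may pass through poor inputs.

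In this paper we use generalisation in another way. Under a Gaussian process (GP) prior, an input with a new latent code has an unpredictable label. *Every* learner is therefore likely to err on it. A learner that generalises makes few errors. Its errors thus form a short list that contains the discoveries, even though nobody observes the codes. Our contributions are:

1. A reduction from domain recovery to supervised learning, valid for any learner, under a GP prior and a local reachability condition (Theorem 1).
2. Polynomial evaluation bounds in fixed latent dimension, for arbitrary finite encoder classes. They cover Matérn kernels with noise and the squared exponential kernel without noise (Theorem 2).
3. Lower bounds showing that the restriction on noise, the linear dependence on encoder complexity and the randomness of the objective are each needed (Theorem 3).

## 2 Background

### 2.1 Bayesian Optimisation with a Hidden Encoder

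Let $\mathcal X$ be any countable set and $\mathcal Z$ the closed unit ball of $\mathbb R^d$. We wish to maximise

$$f(x)=h(\phi(x)),\qquad h=h_0+a\,g .$$

The encoder $\phi:\mathcal X\to\mathcal Z$ and the function $h_0$ are unknown and fixed. The process $g$ is then drawn from a centred stationary GP of unit variance, and $a\in(0,1]$. We call $\phi(x)$ the *code* of $x$. An evaluation returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. The kernel, $a$ and $\sigma$ are known.

Taking $h_0=0$ and $a=1$ gives the usual deep kernel model. Small $a$ gives a smoothed analysis [19] of an arbitrary latent objective $h_0$.

### 2.2 VAEs & Domain Recovery

A pre-trained VAE turns an input $x$ into a related input by encoding, perturbing and decoding it. We write $P(x,\cdot)$ for the law of the result. Any other sampler, such as a random graph edit, may be used. Its own representation need not agree with $\phi$. The search starts at a given $x_0$.

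**Definition (route).** Let $s,p\in(0,1]$. An *$(L,s,p)$-route* to $A\subseteq\mathcal Z$ is a sequence of nonempty sets $A_0,\dots,A_{L'}=A$ in $\mathcal Z$, with $L'\le L$ and $\phi(x_0)\in A_0$, such that

$$\operatorname{dist}(\phi(x),A_{i-1})\le s\quad\Longrightarrow\quad P\big(x,\{x':\phi(x')\in A_i\}\big)\ge p\qquad(1\le i\le L').$$

The target and the route may depend measurably on $h$. The algorithm knows $L,s,p$ but none of the sets. Nothing is assumed about the values of $h$ along the route, or about where unsuccessful proposals land. A route guarantees only probability $p^{L}$ of reaching $A$ by repeated sampling.

### 2.3 Deep Metric Learning

We are given a class $\Phi$ of maps $\mathcal X\to\mathcal Z$ with $\phi\in\Phi$ and $|\Phi|\le2^C$. Networks with $W$ weights of $b$ bits have $C=Wb$. Given a PAC-Bayes prior with mass at least $2^{-C}$ on $\phi$, take $\Phi$ to be the encoders with at least that mass.

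As in [1], a pair is negative if its labels differ by more than a threshold. We use the repulsive part of the contrastive loss, with margin $\rho$:

$$\mathcal L(\hat\phi)=\sum_{i,j:\ |y_i-y_j|>3\eta}\max\{0,\ \rho-\|\hat\phi(x_i)-\hat\phi(x_j)\|\}.\tag{1}$$

Fix a partition of $\mathcal Z$ into cells of diameter less than $\rho$. The *metric learner* minimises (1) over $\Phi$. At $x$ it predicts the label of a chosen training point in the cell of $\hat\phi(x)$, rounded to a multiple of $\eta$. On empty cells it predicts zero.

## 3 Domain Recovery from Generalisation

### 3.1 Prediction Errors as Evidence of New Codes

Suppose that a code lies at distance at least $r$ from all earlier codes. The GP may have a bump there that earlier labels could not reveal. The size of such a bump is governed by

$$\kappa(r,\vartheta)=\inf\{\|\psi\|_{\mathcal H}:\ \psi(0)=1,\ |\psi(z)|\le\vartheta\text{ for }\|z\|\ge r\},$$

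where $\mathcal H$ is the reproducing kernel Hilbert space (RKHS) of $g$. We assume that $\kappa$ is finite.

Detecting these codes is not enough by itself. Queries could creep towards the target in many short steps, none of which causes an error. The algorithm would then have seen a region without keeping an input from it. We prevent this by drawing each epoch's queries independently from one distribution. Their distances to any fixed set then break the record only logarithmically often, so short steps cannot add up to much.

### 3.2 Algorithm & Theoretical Guarantees

Fix $\delta\in(0,1/6)$, an archive capacity $M$ and an epoch length $n=2^J\ge(M/p)\ln(L/\delta)$. Set

$$\begin{gathered}N=Ln+1,\qquad K=\lceil\log_2(L^2(n+1)/\delta)\rceil,\qquad r=\frac{s}{LK},\qquad V=(3/r)^d,\\ \gamma=\sqrt{2\ln(2N/\delta)},\qquad \vartheta=\frac{\delta}{8V\gamma\sqrt N},\qquad \eta=\frac{a\delta}{8V\kappa(r,\vartheta)},\qquad\sigma_0=\frac\eta\gamma .\end{gathered}\tag{2}$$

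To *label* an input, average $\max\{1,\lceil\sigma^2/\sigma_0^2\rceil\}$ evaluations. Then add independent Gaussian noise so that the total noise variance is exactly $\sigma_0^2$.

**Algorithm 1: Retraining with an Archive of Errors**

1. Label $x_0$ and set $\mathcal S=\{x_0\}$.
2. For each epoch $\ell=1,\dots,L$, freeze a copy $\mathcal S_\ell$ of $\mathcal S$. Then, for $t=1,\dots,n$:
   1. If $t-1\in\{1,2,4,\dots\}$, retrain the predictor $\hat f$ on this epoch's first $t-1$ examples.
   2. Draw $x$ uniformly from $\mathcal S_\ell$, draw $x_t\sim P(x,\cdot)$, and obtain its label $y_t$.
   3. Declare an *error* if $t=1$ or $|y_t-\hat f(x_t)|>4\eta$.
   4. On an error, add $x_t$ to $\mathcal S$ if $|\mathcal S|<M$.
3. Return all $N$ labelled inputs.

We say that the algorithm *misses* $A$ if an $(L,s,p)$-route to $A$ exists but no returned input has its code in $A$.

**Theorem 1 (reduction).** For every $\phi$, every $h_0$ and every learner, the probability that Algorithm 1 misses $A$ while declaring fewer than $M$ errors is at most $3\delta$.

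The learner never has to identify $\phi$ or its geometry. It only has to make few errors.

**Theorem 2 (polynomial domain recovery).** Fix $d$ and the kernel. Suppose that $\phi\in\Phi$ and $|\Phi|\le2^C$. Put $\Lambda=(L/(as\delta))^{c}$, where $c$ depends only on $d$ and the kernel. In each case below, $M$ and $n$ can be chosen so that Algorithm 1 misses $A$ with probability at most $6\delta$ and retrains $\tilde O(L)$ times.

1. *Matérn kernel of any order $\nu>0$.* Let $h_0$ be 1-Lipschitz and bounded by one, and let $\sigma\ge0$. With the metric learner, the number of evaluations is
$$\tilde O\Big(\frac{L^2}{p}\,(C+\Lambda)(1+\sigma^2\Lambda)\Big).$$
2. *Squared exponential kernel.* Let $h=g$ and $\sigma=0$. With a learner that jointly fits an encoder and a truncated series for $h$, the number of evaluations is
$$\tilde O\Big(\frac{L^2}{p}\,(C+\Lambda)\Big).$$

In both cases $N=\tilde O(L^2(C+\Lambda)/p)$. The notation $\tilde O$ hides constants and powers of $\log((C+2)L/(aps\delta))$ that depend only on $d$ and the kernel.

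Take $A$ to be the set of codes of global maximisers. If it has a route and is not missed, the returned list contains an exact maximiser. A decoder that indexes this list then has the recovery property assumed in [1].

Regret bounds follow too. UCB on $N$ Gaussian arms has expected regret at most $8\sigma\sqrt{NB\ln B}+3N\Delta$ over $B$ rounds, where $\Delta$ bounds the gaps [21, Theorem 7.2]. Suppose Algorithm 1 uses $T$ evaluations, and run UCB on its list afterwards. Conditionally on $h$ and on a list containing a maximiser, the expected cumulative regret is at most

$$(T+3N)(\sup f-\inf f)+8\sigma\sqrt{NB\ln B}.$$

## 4 Examples & Lower Bounds

### 4.1 Routes on Strings and through Networks

**Hidden groups of sites.** Let $\mathcal X=\{0,1\}^{dm}$. Hide a reference string and a partition of the sites into $d$ groups of size $m$. Let $\phi(x)$ count the agreements with the reference in each group, divided by $m\sqrt d$. Let $P$ flip a random bit.

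Every code has a route consisting of single codes along a lattice path, with $L=dm$, $p=1/(dm)$ and $s=1/(2m\sqrt d)$. Also $C\le dm\log_2(2d)$. Theorem 2 therefore reaches the exact optimum in $\mathrm{poly}(m)$ evaluations. Under uniform sampling, codes at a fixed distance from the mean have probability $e^{-\Omega(m)}$.

**Nonlinear networks.** Suppose that $\phi:\mathbb R^D\to\mathcal Z$ and its Jacobian are $\beta$-Lipschitz, with $\beta\ge1$. Fix a target $z^\star$ and $\varepsilon\le1$, and put $R=\|\phi(x_0)-z^\star\|$. Assume that the $d$ singular values of the Jacobian are at least one wherever $\|\phi(x)-z^\star\|\le R+\varepsilon$.

Let $P$ change a random coordinate by $\pm t$, where $t=\varepsilon/(3\beta^2\sqrt D)$, so that $\mathcal X$ is a lattice. At distances between $\varepsilon/2$ and $R+\varepsilon$, some move reduces the distance to $z^\star$ by at least

$$\frac t{\sqrt D}-\frac{\beta t^2}2-\frac{\beta^2t^2}{\varepsilon}\ \ge\ 2s,\qquad s:=\frac{\varepsilon}{12\beta^2D}.$$

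From smaller distances, every move stays within $\varepsilon$. The balls of radii $\max\{R-is,\varepsilon\}$ about $z^\star$ thus form a route with $L=\lceil 2/s\rceil$ and $p=1/(2D)$. The cost is polynomial in $D$, $\beta$, $1/\varepsilon$ and the description length of the network.

### 4.2 What Cannot Be Improved

An instance specifies $\mathcal X$, $P$, $x_0$ and $\Phi$. Algorithms may now evaluate any input, and a final recommendation counts as an evaluation. An algorithm *fails* on an instance if, for some fixed $\phi\in\Phi$, the following event has probability at least $1/3$: the maximiser's code has an $(L,s,p)$-route, yet every evaluated input is at least $c_0$ below the maximum. Here $c_0>0$ depends only on the kernel.

**Theorem 3.** Let $d\ge2$.

1. *Noise and the squared exponential kernel.* Let $h=g$ have this kernel, and fix $\sigma>0$ and an integer $m\ge1$. For arbitrarily small $s$, there are instances with $L,1/p,C\le(\log(1/s))^{O_m(1)}$ on which every algorithm with $s^{-m}$ evaluations fails.
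2. *Encoder complexity.* Let $h=g$ be Matérn with $\nu>1$, and fix $\sigma>0$. For large $L$ and $1\le T\le2^L/20$, there are instances with $p=1/32$, $s=\Theta(1/L)$ and $C=12TL$ on which every algorithm with $T$ evaluations fails.
3. *Worst-case objectives.* There is a fixed, smooth, compactly supported $h$ with the following property. For every $L$, there is an instance with $p=1/32$, $s=\Theta(1/L)$ and $C=5L$ on which every algorithm with $32^L/2$ noiseless evaluations fails.

With noise, then, every Matérn kernel admits a polynomial bound and the squared exponential kernel does not. Part 2 rules out $C^{1-\epsilon}\mathrm{poly}(L,1/s,1/p)$. Part 3 shows that a bounded Matérn RKHS norm cannot replace the prior.

## 5 Related Work

**High-Dimensional BO:** Random embeddings [7] and subspace learning [8] handle linear encoders. The closest analysis for VAEs is that of Long, Cartis and Fink Shustin [4]. Under a PAC-Bayes reconstruction condition for a fixed VAE, they bound simple regret by a vanishing term plus a fixed representation gap. A similar gap appears in [6]. Ketabati Augustinsson and Bridges [5] adapt among finitely many smooth input warps, paying the square root of the library size. Our assumptions differ from theirs. Given a route, we pay the logarithm of the class size and leave no gap. Anderes and Chatterjee [9] recover a smooth planar deformation from one densely observed GP sample, whereas we need no smoothness and do not recover the encoder.

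**Exploration by Prediction Error:** The principle is due to earlier work on curiosity [10] and surprise search [12]. Random network distillation [11] measures novelty by the error in predicting a random function. Here the black box itself plays that role. Restarting from an archive is central to Go-Explore [13]. Provable exploration of hidden states is known under latent Markov dynamics [14], and under coverability with realisable value functions [15]. We assume neither. We know of no earlier reduction like Theorem 1.

**Proof Techniques:** Lemma 1 is a form of local nondeterminism [16]. Lemma 2 uses Rényi's theorem on records [17], and Lemma 3 is the classical double-sample argument [18]. Part 2 of Theorem 3 adapts the problem of detecting a path in a tree [20].

## 6 Conclusion

Under a GP prior and local reachability, generalisation yields domain recovery. For Matérn kernels, contrastive metric learning provides the required generalisation at a cost nearly linear in the encoder's description length.

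The guarantee is for Algorithm 1, which keeps $P$ fixed and changes the inputs it is applied to. It does not cover the rank-weighted decoder training of [1, 3]. We count evaluations and assume that the training problems are solved exactly. The exponents are also large: for Matérn kernels, $c=O(d(d+\nu)/\min\{\nu,1\})$. Their optimal values remain open.

## Appendix A: Proof of Theorem 1

We first show that isolated codes cause errors, and then that the archive keeps up with the queries. Given $h$ and the earlier epochs, the pairs $(x_t,y_t)$ of an epoch are i.i.d., because $\mathcal S_\ell$ is frozen.

### A.1 Novel Queries Cause Errors

A query is *novel* if its code is at distance at least $r$ from the codes of all earlier queries, over all epochs.

**Lemma 1.** With probability at least $1-\delta$, every novel query after $x_0$ is an error.

*Proof.* Condition on the earlier queries and labels, the current predictor and the current input. Do not condition on $h$. Since $\phi$ is fixed, this determines the earlier codes $z_j$, the current code $z$ and whether the query is novel.

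The algorithm depends on $h$ only through its labels, so the conditional law of $h(z)$ is the usual Gaussian posterior. Write $k_z$ for the kernel section at $z$. The posterior variance is

$$\tau^2=\min_{w}\Big\{a^2\Big\|k_z-\sum_jw_jk_{z_j}\Big\|_{\mathcal H}^2+\sigma_0^2\|w\|^2\Big\}.$$

Suppose the query is novel. Translate to $z$ any function $\psi$ admissible in the definition of $\kappa$. For the minimising $w$, the reproducing property and Cauchy–Schwarz give

$$1=\Big\langle\psi,\,k_z-\sum_jw_jk_{z_j}\Big\rangle+\sum_jw_j\psi(z_j)\le\tau\Big(\frac{\|\psi\|_{\mathcal H}}a+\frac{\sqrt N\vartheta}{\sigma_0}\Big).$$

Taking the infimum over $\psi$ and using (2) yields $\eta/\tau\le\delta/(4V)$.

The current label is Gaussian with variance at least $\tau^2$. It therefore falls within $4\eta$ of the prediction with conditional probability at most $8\eta/(\sqrt{2\pi}\,\tau)\le\delta/V$.

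Novel codes are $r$-separated in the unit ball, so there are at most $V$ of them. Summing the conditional probabilities, the expected number of novel queries that are not errors is at most $\delta$. ∎

### A.2 Queries Cannot Creep Far

Condition on an $h$ for which a route exists. This fixes the sets $A_i$. A query after $x_0$ is a *record for $A_i$* if its code is strictly closer to $A_i$ than all earlier codes.

**Lemma 2.** With probability at least $1-\delta$, each of $A_0,\dots,A_{L'-1}$ has at most $LK$ records.

*Proof.* Fix a set and an epoch, and condition on the earlier epochs. The $n$ distances to the set are i.i.d. Break ties with independent uniform variables. Every record in this epoch is then a running minimum of the epoch's own sequence.

By Rényi's theorem [17], the events that the $t$-th term is a running minimum are independent, with probabilities $1/t$. Their number $R$ satisfies

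$$\mathbb E\,2^R=\prod_{t=1}^n(1+1/t)=n+1 .$$

Hence $\Pr(R\ge K)\le(n+1)2^{-K}\le\delta/L^2$. A union bound over sets and epochs finishes the proof. ∎

### A.3 Following the Route

Call epoch $\ell\le L'$ *unlucky* if $\mathcal S_\ell$ contains an input with code within $s$ of $A_{\ell-1}$, but no query of the epoch has its code in $A_\ell$. Given such an input, each draw succeeds with probability at least $p/M$. So some epoch is unlucky with probability at most $Le^{-np/M}\le\delta$.

Exclude this event and the failure events of Lemmas 1 and 2. Their total probability is at most $3\delta$. Suppose there are fewer than $M$ errors, so that every error is stored. We show by induction that $A_\ell$ has been hit by the end of epoch $\ell$. For $\ell=0$, the input $x_0$ does this.

Assume that $A_{\ell-1}$ has been hit before epoch $\ell$. The running minimum of the distances to $A_{\ell-1}$ has then reached zero. Let $x$ be the last query that lowered this minimum by at least $r$, or $x_0$ if there is none.

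Distance to a set is 1-Lipschitz, so $x$ is either $x_0$ or novel. In both cases $x\in\mathcal S_\ell$. At most $LK$ records follow it, and each lowers the minimum by less than $r$. Therefore

$$\operatorname{dist}(\phi(x),A_{\ell-1})\le LKr=s .$$

Since epoch $\ell$ is not unlucky, it hits $A_\ell$. ∎

## Appendix B: Proof of Theorem 2

Constants in this appendix depend only on $d$ and the kernel.

### B.1 Generalisation

**Lemma 3.** Let $\mathcal G$ be a fixed finite class of predictors, and put $\Gamma=\lceil\log_2(|\mathcal G|LJ/\delta)\rceil$. The following holds with probability at least $1-\delta$. If every trained predictor lies in $\mathcal G$ and fits its training labels within $4\eta$, then there are at most $L(1+J\Gamma)$ errors.

*Proof.* Fix $u\in\mathcal G$, an epoch and $0\le j<J$. Condition on $h$ and the earlier epochs. Pair the first $2^j$ examples with the next $2^j$. Swapping each pair by an independent fair coin preserves their joint law.

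For $u$ to make no error in the first half and at least $\Gamma$ in the second, at least $\Gamma$ specified coins must take specified values. This has probability at most $2^{-\Gamma}$. Take a union bound over $u$, the epoch and $j$. Then add the automatic first error of each epoch. ∎

We set $M=L(1+J\Gamma)+1$. By (2), all $N$ label noises are at most $\eta$ in absolute value, except with probability $\delta$. It remains to construct $\mathcal G$ and check that the learner fits its data.

### B.2 Matérn Kernels

The RKHS is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm. Rescaling a fixed smooth bump to the ball of radius $r$ gives $\kappa(r,\vartheta)=O(r^{-\nu})$. Hence

$$1/\eta=O\big((LK/s)^{d+\nu}/(a\delta)\big).$$

Put $\alpha=\min\{\nu,1\}/2$. Matérn sample paths are $\alpha$-Hölder on $\mathcal Z$, and by Fernique's theorem their Hölder norm has a Gaussian tail. So there is $H=O(\sqrt{\ln(2/\delta)})$, with $H\ge1$, such that with probability at least $1-\delta$,

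$$|h(z)|\le H,\qquad|h(z)-h(z')|\le H\|z-z'\|^\alpha\qquad(z,z'\in\mathcal Z).$$

Choose $\rho=(\eta/H)^{1/\alpha}$, and partition $\mathcal Z$ into $Q=O(\rho^{-d})$ cells of diameter less than $\rho$.

Two inputs whose true codes are closer than $\rho$ have labels within $3\eta$. Thus $\mathcal L(\phi)=0$, and the minimiser $\hat\phi$ also has zero loss. Training points in the same $\hat\phi$-cell therefore have labels within $3\eta$. The rounded predictor fits them within $4\eta$.

This predictor consists of an encoder and a table of $Q$ multiples of $\eta$ in $[-H-2,H+2]$. The class $\mathcal G$ of all such predictors satisfies

$$\log_2|\mathcal G|\le C+Q\log_2\big((2H+5)/\eta\big).$$

### B.3 The Squared Exponential Kernel

We use unit lengthscale, since other values change only constants. Let $m=\lceil\ln(1/\vartheta)\rceil$ and $\Omega=e\sqrt d/r$, and define

$$\psi(z)=\prod_{j=1}^d\Big(\frac{\sin\Omega z_j}{\Omega z_j}\Big)^m .$$

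If $\|z\|\ge r$, some $|\Omega z_j|\ge e$, so $|\psi(z)|\le\vartheta$. The function has $L^2$ norm $O(1)$, and its Fourier transform is supported in $[-m\Omega,m\Omega]^d$. The squared RKHS norm is a constant times $\int|\hat\psi(\omega)|^2e^{\|\omega\|^2/2}d\omega$. It follows that $\ln\kappa=O(m^2/r^2)$, and hence $\ln(1/\eta)=O(m^2/r^2)$.

The process can be written as

$$g(z)=e^{-\|z\|^2/2}\sum_{\mathbf j\in\mathbb N^d}\xi_{\mathbf j}\frac{z^{\mathbf j}}{\sqrt{\mathbf j!}}$$

with independent standard normal coefficients. With probability at least $1-\delta$, all of them satisfy $|\xi_{\mathbf j}|\le H(1+|\mathbf j|)$, where $H=O(\sqrt{\ln(2/\delta)})$.

On this event, truncation at degree $q=O(\ln(H/\eta))$ causes error at most $\eta/2$ on $\mathcal Z$. Rounding the remaining coefficients to multiples of $\eta/(2(q+1)^d)$ adds at most $\eta/2$. We obtain a fixed family $\mathcal U$ with $\log|\mathcal U|=O(\ln^{d+1}(H/\eta))$ that contains an $\eta$-approximation of $h$.

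Let $\mathcal G=\{u\circ\hat\phi:u\in\mathcal U,\ \hat\phi\in\Phi\}$. The learner minimises the largest training residual over $\mathcal G$. That minimum is at most $2\eta$.

### B.4 Choosing the Epoch Length

Both constructions give $\log_2|\mathcal G|\le C+O\big((LJ/(as\delta))^{c}\big)$, with $c$ as in the theorem. Use this upper bound in $\Gamma$. Then $M$ is nondecreasing in $J$ and grows only polynomially.

Take the least $J$ with $2^J\ge(M/p)\ln(L/\delta)$. It satisfies

$$J=O\big(\log((C+2)L/(aps\delta))\big),\qquad n=O\big((M/p)\ln(L/\delta)\big).$$

Thus $N=\tilde O(L^2(C+\Lambda)/p)$, and there are $LJ$ retrainings. Each label costs one evaluation if $\sigma=0$. In the Matérn case it costs at most $1+\sigma^2\gamma^2/\eta^2=\tilde O(1+\sigma^2\Lambda)$.

The noise bound, the regularity of $h$ and Lemma 3 each fail with probability at most $\delta$. Otherwise there are fewer than $M$ errors, and Theorem 1 contributes a further $3\delta$. ∎

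## Appendix C: Necessary Conditions (Proof of Theorem 3)

We use only the first two latent coordinates. In each construction, one hidden *goal* input has code $e_1=(1,0)$. All other codes lie near the origin.

In parts 1 and 2, $h(e_1)-h(0)$ is a nondegenerate centred Gaussian. If $c_0$ and the neighbourhood of the origin are small enough, the goal therefore beats all other inputs by $c_0$ with probability at least $0.45$.

It suffices to give a distribution over encoders, independent of $h$, under which the goal is evaluated with probability at most $0.1$. Averaging then yields a fixed encoder. Whether the goal is ever evaluated does not depend on its own value, so we may alter that value freely.

### C.1 Noise and the Squared Exponential Kernel

Near the origin, labels reveal the component of a code along $\nabla h(0)$. The other component affects labels only through higher Taylor terms. We hide these terms under independent Gaussian polynomials.

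**Construction.** Let $\lambda\to0$, $D=\lceil\ln^2(1/\lambda)\rceil$ and $\mathcal X=\{\pm1\}^D$. Let $P(x,\cdot)$ be uniform on $x$ and its $D$ neighbours, so $p=1/(D+1)$. Draw independent $\xi_{j,S}\sim\mathcal N(0,I_2)$ and set

$$Q_j(x)=\sum_{|S|\le j}\xi_{j,S}\prod_{i\in S}x_i,\qquad\Psi(x)=\sum_{j=1}^m\lambda^{j+1}Q_j(x).$$

Let $w_i$ be the first coordinate of $\xi_{1,\{i\}}$. The goal is $x^\dagger=\operatorname{sign}(w)$.

With probability $1-o(1)$, all $\|\xi_{j,S}\|\le D$ and all $|w_i|\ge D^{-2}$. Call this event $E$. On $E$, define $\phi$ from $\Psi$ by rounding the entries of the $\xi_{j,S}$ to multiples of $\lambda^m$ and then setting $\phi(x^\dagger)=e_1$. The resulting encoders form a class with $C=D^{O_m(1)}$.

**The route.** Put $s=\lambda^2/(2D^2)$. Flipping a bit that disagrees with $x^\dagger$ either reaches the goal or raises the first coordinate of the code by at least

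$$2\lambda^2D^{-2}-\lambda^3D^{O_m(1)}\ge2s .$$

Over non-goal inputs, this coordinate lies in an interval $[t_0,t_0+6D^4s]$, where $t_0$ is its minimum. Take $L=7D^4$, $A_i=\{z\in\mathcal Z:z_1\ge t_0+is\}$ for $i<L$, and $A_L=\{e_1\}$.

Every $A_i$ contains $e_1$, and the goal may stay in place. Only the goal has a code within $s$ of $A_{L-1}$. These sets therefore form a route.

**Hiding the goal.** Fix a sample $h$. Almost surely it is smooth, and its planar gradient $v$ at the origin is not a multiple of $e_1$. Define

$$R_j=\sum_{i=2}^{j}\frac{\lambda^{i-2}}{i!}\sum_{\substack{j_1+\dots+j_i=j\\ j_1,\dots,j_i\ge1}}\nabla^ih(0)[Q_{j_1},\dots,Q_{j_i}] .$$

This is a polynomial on the cube of degree at most $j$. It depends only on $Q_1,\dots,Q_{j-1}$, and $R_1=0$. Put $Q_j'=Q_j+\lambda R_jv/\|v\|^2$. On $E$, Taylor's theorem gives, uniformly over $x\ne x^\dagger$,

$$f(x)=h(0)+\sum_{j=1}^m\lambda^{j+1}\langle v,Q'_j(x)\rangle+O_h\big(\lambda^{m+2}D^{O_m(1)}\big).$$

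The remainder includes the rounding error. We now make two replacements, for a budget $T\le s^{-m}$.

First drop the remainder. The Kullback–Leibler divergence between the two transcript laws is $O_h(T\lambda^{2m+4}D^{O_m(1)}/\sigma^2)=o(1)$.

Next replace $Q'$ by $Q$. The map $Q\mapsto Q'$ is triangular, and each layer is shifted by a function of the earlier layers. By the chain rule and Parseval's identity on the cube,

$$\mathrm{KL}\big(\mathrm{law}(Q')\,\|\,\mathrm{law}(Q)\big)=\frac{\lambda^2}{2\|v\|^2}\sum_j\mathbb E\|R_j\|_{L^2}^2=O_h\big(\lambda^2D^{O_m(1)}\big)=o(1).$$

The goal is determined by $Q'_1=Q_1$, so this comparison covers the goal and the labels jointly. By Pinsker's inequality and $\Pr(E)\to1$, the replacements change the probability of finding the goal by $o(1)$.

The labels now depend on the coefficients only through the projections $\langle v,\xi_{j,S}\rangle$. Given these, the signs of the $w_i$ are independent. Let $q_i$ be the conditional probability of the likelier sign. The $q_i$ are i.i.d., with mean $q<1$ depending only on $v$.

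The goal is therefore found with probability at most $Tq^D+o(1)$. This tends to zero because $\ln T=O(\sqrt D)$. The bounds are uniform over algorithms, and dominated convergence in $h$ proves part 1. ∎

### C.2 Encoder Complexity

**Construction.** Let $\mathcal X$ be the nodes of a 32-ary tree of depth $L$, with root $x_0$. Let $P$ choose a uniform child, with leaves staying in place. Draw a uniform root-to-leaf path $v_0,\dots,v_L$.

Fix a small constant $\epsilon$ and put $s=\epsilon^2/L$. Given numbers $u(x)\in[-1,1]$, define

$$\phi(v_i)=(\epsilon u(v_i)/8,\ 2si)\quad(i<L),\qquad\phi(v_L)=e_1,\qquad\phi(x)=(\epsilon u(x),\ -2s)\ \text{ otherwise}.$$

The sets $A_i=\{\phi(v_i)\}$ form a route with $p=1/32$, since no other input has a code within $s$ of $A_i$.

**Independent offsets.** First let the $u(x)$ be independent and uniform. As $\nu>1$, the function $h$ is $C^1$. Put $b=|\partial_1h(0)|/\sqrt2$. For small $\epsilon$, with probability at least $0.99$ we have $b>0$ and, throughout $[-\epsilon,\epsilon]^2$,

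$$b\le|\partial_1h|\le2b,\qquad|\partial_2h|\le b/(8\epsilon).$$

Fix such an $h$. Off the path, $f(x)$ has density at least $1/(4b\epsilon)$ on the interval $h(0,-2s)\pm b\epsilon$. For $i<L$, the value $f(v_i)$ lies in that interval and has density at most $4/(b\epsilon)$.

Ignoring $v_L$, the joint law of all values thus has density at most $16^L$ relative to the law in which every node is off the path. Under the latter law the transcript is independent of the path, so $v_L$ is evaluated with probability at most $T/32^L$. Under the true law this probability is at most $T2^{-L}\le0.05$.

**A small class.** Let $q$ be the least power of two with $q\ge|\mathcal X|$. Round $u$ so that it is uniform on the midpoints of $q$ equal subintervals. Values change by $O_h(1/q)$. The divergence between the transcript laws is then $O_h(T/(\sigma^2q^2))$, which tends to zero as $L\to\infty$.

Now identify the midpoints with $\mathbb F_q$ and embed $\mathcal X$ in $\mathbb F_q$. Let $u$ be a uniformly random polynomial of degree less than $T$. Its values are $T$-wise independent, so the law of any adaptive transcript of length $T$ is unchanged.

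The class now satisfies $\log_2|\Phi|\le5L+T\log_2q\le12TL$. The goal is found with probability at most $0.06+o(1)$, which proves part 2. ∎

### C.3 Worst-Case Objectives

Use the tree of Appendix C.2 with $u\equiv0$, so that $C=5L$. Let $h$ be a fixed smooth, compactly supported function that equals one at $e_1$ and vanishes on the ball of radius $1/2$. Every input except the hidden leaf has value zero. Hence $T$ evaluations find that leaf with probability at most $T/32^L$, which proves part 3. ∎
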